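# How Many Stages Does Oracle Sparse PCA Need? A Trichotomy in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract—We determine how many convex subproblems the minorization-maximization (MM) algorithm for non-convex sparse principal component analysis has to solve. Existing theory gives a linear contraction of the error. We show that the algorithm terminates exactly at the oracle estimator. For a class of covariance matrices containing the spiked model, it converges superlinearly, at a speed governed by the rank $r$ of the subspace. With $s$ relevant variables, two stages suffice when $r=1$. The worst-case number of stages is of order $\log s/\log\log s$ when $r=2$, and it is $(1+o(1))\log s/\log\log\log s$ for every fixed $r\ge3$. The lower bounds come from explicit Gaussian spiked models. Both the upper and the lower bounds allow the subproblems to be solved inexactly.**

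**Index Terms—Sparse principal subspace, Fantope, multistage convex relaxation, strong oracle property, iteration complexity.**

## I. Introduction

Principal component analysis (PCA) summarizes a $d$-dimensional distribution by the leading $r$-dimensional eigenspace of its covariance matrix. Its sample version can be inconsistent when $d$ is comparable to the sample size $n$ [1]. Sparse PCA therefore assumes that the eigenspace involves only $s$ variables. The minimax rates were found in [2], [3]. For fixed $r$, an oracle that knows the relevant variables has error of order $\sqrt{s/n}$.

A convex estimator with an $\ell_1$ penalty on the Fantope was introduced in [4], with rate $s\sqrt{\log d/n}$. Its selection properties were studied in [5]. Folded concave penalties such as SCAD [6] and MCP [7] reduce the bias of the $\ell_1$ penalty. Combining such a penalty with a quadratic term, [8] recovered the oracle estimator exactly, under a signal condition that forces $n\gtrsim s^3$. More recently, Zhong and Zhao [9] treated the folded concave problem by an MM algorithm that solves one reweighted $\ell_1$ problem per stage. They proved that the error contracts linearly and reaches $s/\sqrt n$ after $O(\log\log d)$ stages.

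In this paper, we ask whether linear contraction is the true behavior of that algorithm. There is a reason to doubt it. The penalty acts on $s^2$ relevant entries, but these entries belong to a matrix of rank $r$ and cannot be biased independently of one another. Table I gives the answer under an entrywise signal condition, for a class of covariances containing the spiked model.

**TABLE I: Worst-case number of stages.**

| Rank | To equal the oracle estimator | To reach the rate $s/\sqrt n$ of [9] |
|---|---|---|
| $r=1$ | at most $2$ | at most $2$ |
| $r=2$ | $\Theta\left(\frac{\log s}{\log\log s}\right)$ | $\Theta\left(\frac{\log\log d}{\log\log\log d}\right)$ |
| $r\ge3$ | $(1+o(1))\frac{\log s}{\log\log\log s}$ | $(\frac12+o(1))\frac{\log\log d}{\log\log\log\log d}$ |

Exact termination improves the rate of [9] by a factor $\sqrt s$. Our signal condition has no $\sqrt{s/n}$ term and can hold with $n\asymp s^2\log d$.

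The closest results on stage counts concern sparse regression and related models, where the method is known as the local linear approximation [10]. There, [11] proved exact selection after $O(\log s)$ stages, and [12] obtained the oracle rate after $O(\log\log d)$ inexact stages. In [13], a bounded number of stages is shown to suffice given an entrywise accurate initial estimate, which we do not assume. Proposition 1 below adapts the argument of [11], and our dual certificates follow [5]. To our knowledge, the superlinear rates, their dependence on the rank, and the matching lower bounds are new.

## II. Sparse Principal Subspace Estimation

### A. Problem Setting

Let $X_1,\dots,X_n\in\mathbb R^d$, $d\ge2$, be i.i.d. with mean zero and covariance $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$. Put $S=\frac1n\sum_iX_iX_i^\top$, $W=S-\Sigma$ and $\delta=\lambda_r-\lambda_{r+1}>0$. We assume $\lambda_1\le\kappa\delta$.

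Write $\pi(A)$ for the projection onto the top $r$ eigenvectors of $A$. The target is $\Pi^*=\pi(\Sigma)$. Let $J=\{i:\Pi^*_{ii}>0\}$ and $s=|J|$. Matrices indexed by $J\times J$ are padded with zeros when needed. The oracle estimator is
$$P:=\pi(S_{JJ}).$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and $\|\cdot\|_2$ is the Euclidean or spectral norm.

### B. The Non-convex Formulation

On the Fantope $\mathcal F=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=r\}$, the objective is
$$\langle S,\Pi\rangle-\sum_{i,j}p_\lambda(|\Pi_{ij}|).$$

**Assumption 1.** *The derivative $p'_\lambda$ is non-increasing on $[0,\infty)$, with $p'_\lambda(0)=\lambda$, $p'_\lambda(10\lambda/\delta)\ge\lambda/2$, and $p'_\lambda(z)=0$ for $z\ge\alpha\lambda$.*

MCP and SCAD qualify when $\alpha\ge20/\delta$.

## III. Algorithm

### A. The Reweighted Subproblems

The algorithm of [9] starts from $\tilde\Pi^0=0$. Stage $k\ge1$ sets $\Lambda^k_{ij}=p'_\lambda(|\tilde\Pi^{k-1}_{ij}|)$ and considers
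$$\underset{\Pi\in\mathcal F}{\text{maximize}}\quad\langle S,\Pi\rangle-\|\Lambda^k\odot\Pi\|_1.\tag{1}$$
We denote an exact solution by $\hat\Pi^k$. The iterate $\tilde\Pi^k$ may be any point of $\mathcal F$ whose value is within $\varepsilon$ of the maximum. The stopping metric in [9] dominates the duality gap, so the output of its inner solver is such a point.

### B. The Penalized Set

Bias comes from the relevant entries that are still penalized,
$$E_k:=\{(i,j)\in J\times J:\Lambda^k_{ij}>0\}.$$

Informally, a penalized block can push another block to zero only if the latter has larger loadings. The strength of the push is limited by the leverage of the rows involved, and the total leverage is $r$. A long chain of pushes must spread this budget thinly, which causes superlinear convergence, much as in Picard iteration for a Volterra equation. From rank three on, a chain can save leverage by reusing the same rows many times, like the inner loop of a counter. In rank two, planar geometry prevents this.

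## IV. Theoretical Results

All proofs are in the appendices.

**Assumption 2.** *For some $L>0$, $\mathbb P(|v^\top X_1|\ge z)\le2\exp(-Lz^2/v^\top\Sigma v)$ for all $v$ and $z>0$.*

Below, $C$ denotes constants depending only on $(r,\kappa,L)$. The constants $c_0,c_1$ are then chosen large enough in terms of $(r,\kappa,L)$.

**Assumption 3.** *The signal and the tuning parameters satisfy*
$$\min_{i,j\in J}|\Pi^*_{ij}|\ge\Big(\alpha+\frac{c_0}\delta\Big)\lambda,\qquad\lambda\ge c_1\lambda_1\sqrt{\frac{\log d}n},\qquad\varepsilon\le\frac{\lambda^2}{4\delta}.$$

Up to constants, this is the signal condition of [9] in the case where $\Pi^*$ has no zeros inside $J\times J$. We treat only that case.

### A. Computational Analysis

Finite termination needs no further condition on $\Sigma$.

**Proposition 1.** *Under Assumptions 1–3, with probability at least $1-d^{-2}$, we have $\hat\Pi^k=P$ and $\|\tilde\Pi^k-P\|_F\le2\sqrt{\varepsilon/\delta}$ for all $k>1+\log_2s$.*

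The faster rates hold when the covariances of each variable with the relevant ones are controlled by its leverage.

**Assumption 4.** *For every $1\le i\le d$, $\ \sum_{j\in J\setminus\{i\}}\Sigma_{ij}^2\le\kappa^2\delta^2\,\Pi^*_{ii}$.*

This holds in the spiked model $\lambda_{r+1}=\dots=\lambda_d$, which is used in the experiments of [8], [9]. It does not restrict the diagonal of $\Sigma$ or the covariances among irrelevant variables.

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-d^{-2}$, for all $k\ge1$,*
$$\|\tilde\Pi^k-P\|_F\le C\,\frac{\lambda s}\delta\,\tau_r(k)+2\sqrt{\frac\varepsilon\delta},$$
*and $\hat\Pi^k=P$ whenever $(r+1)s\,\tau_r(k)<1$. Here $\tau_r(k)\le1$ are numerical sequences with $\tau_1(k)=0$ for $k\ge2$ and, as $k\to\infty$,*
$$\tau_2(k)=e^{-(1/4-o(1))k\log k},\qquad\tau_r(k)=e^{-(1-o(1))k\log\log k}\quad(r\ge3).$$

The next theorem gives matching lower bounds. Its extra condition on the penalty holds for MCP and SCAD.

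**Theorem 3.** *Fix $r\ge2$ and $\delta>0$. Let the penalty satisfy Assumption 1 and $p'_\lambda(z)\ge\lambda-\zeta z$, with $\alpha,\zeta$ independent of $\lambda$. There are a constant $C_1>1$ and integers $T=T_r(s)$ with*
$$T_2(s)\sim\frac{\log s}{6\log\log s},\qquad T_r(s)\sim\frac{\log s}{\log\log\log s}\quad(r\ge3),$$
*such that the following holds. Let $s$ be large, let $\log d\ge s^2C_1^T$, and let $n$ be large enough given $s$ and $d$. Take $\lambda=2c_1\delta\sqrt{\log d/n}$ and $\varepsilon\le\delta/n$. Then there is a Gaussian model $\Sigma=\delta(I+\Pi^*)$ with $|J|=s$, satisfying Assumptions 2–4, in which*
$$\|\tilde\Pi^k-\Pi^*\|_{\max}\ge\frac\lambda\delta\quad\text{and}\quad\|\tilde\Pi^k-P\|_{\max}\ge\frac\lambda\delta\qquad\text{for all }1\le k\le T,$$
*with probability at least $1-d^{-2}-2e^{-s}$.*

Fix $\delta$, such a penalty, $\kappa\ge2$ and $L\le1/2$, and set $\varepsilon=0$. Let $K_r(s)$ be the least $K$ such that, in every model with $|J|=s$ obeying Assumptions 1–4, with probability at least $1/2$ we have $\tilde\Pi^k=P$ for all $k\ge K$.

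**Corollary 4.** *We have $K_1(s)\le2$ and, as $s\to\infty$,*
$$K_2(s)\asymp\frac{\log s}{\log\log s},\qquad K_r(s)\sim\frac{\log s}{\log\log\log s}\quad(r\ge3).$$

### B. Statistical Analysis

**Corollary 5.** *Under Assumptions 1–4, take $\lambda=c_1\lambda_1\sqrt{\log d/n}$ and $\varepsilon\le\delta/n$. With probability at least $1-d^{-2}-2e^{-s}$, for all $k\ge1$,*
$$\|\tilde\Pi^k-\Pi^*\|_F\lesssim\underbrace{\sqrt{\frac sn}}_{\text{oracle error}}+\underbrace{\tau_r(k)\,s\sqrt{\frac{\log d}n}}_{\text{remaining bias}}.$$
*For penalties as in Theorem 3, the worst-case number of stages needed to guarantee an error $O(s/\sqrt n)$ is given by the last column of Table I, as $d\to\infty$.*

## V. Conclusion

We have shown that reweighted $\ell_1$ regularization on the Fantope stops at the oracle estimator, and that under Assumption 4 its worst-case stage count has three regimes according to the rank. For $r\ge3$, the count is asymptotically exact. We have not determined the leading constant for $r=2$, nor the worst case without Assumption 4 or with zeros inside the relevant block.

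# Supplementary Material

## Appendix A: Design of the Hard Instances

This appendix constructs the projection in Theorem 3. After dividing $S$, $\lambda$, $p_\lambda$ and $\varepsilon$ by $\delta$, and rescaling $\alpha$ and $\zeta$, we may assume $\delta=1$.

**Parameters.** Fix an integer $t\ge2\alpha+c_0+16$ and put $\Gamma=t^2$. Take integers $Q\ge2$ and $B$, with $B=1$ if $r=2$ and $B\ge2$ otherwise. Let $\theta$ and $\omega$ be the largest powers of $1/\Gamma$ with $\theta\le1/(8B)$ and $\omega\le1/(8Q)$. Set
$$H=\Gamma/\omega,\qquad R=H^Q/\theta,\qquad\Gamma_1=2\Gamma,\qquad\Gamma_q=(1-2\theta)\Gamma\quad(q\ge2).$$

**Groups.** We build positive unit vectors $x,y$ on disjoint index sets $\mathcal X,\mathcal Y$. A group of *mass* $g$ and *level* $A$ consists of $gA^2$ coordinates equal to $1/A$. Each group also has a real *label*. In the table, $1\le q\le Q$, and the last two rows are present only if $r\ge3$. All group sizes are integers.

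| Group | Side | Mass | Level | Label divided by level |
|---|---|---|---|---|
| $O_b$, $1\le b\le B$ | $\mathcal X$ | $\theta$ | $R^{B-b+1}$ | $(-1)^{b-1}$ |
| $I_q$ | $\mathcal Y$ | $\omega$ | $R^{B+1}H^{Q-q}$ | $\Gamma_q$ |
| $O_b$, $B<b\le2B$ | $\mathcal Y$ | $\theta$ | $R^{2B-b+1}$ | $(-1)^{b-1}t$ |
| $I'_q$ | $\mathcal X$ | $\omega$ | $RH^{Q-q}$ | $\Gamma_q/t$ |

The largest levels on the two sides are $A_x=R^B$ and $A_y=R^{B+1}H^{Q-1}$. The groups have total mass at most $1/4$ on each side.

Add a coordinate $*\in\mathcal X$ with $x_*=1/2$. Put the remaining mass on filler sets $\mathcal X_0\subset\mathcal X$ and $\mathcal Y_0\subset\mathcal Y$ so that
$$\|x\|_1-1=(2\Gamma+1)A_x,\qquad\|y\|_1=A_y.\tag{2}$$
This is possible because each filler has mass in $[1/2,1]$. With at least $2R^{2B+4}$ coordinates, its $\ell_1$ norm can therefore be any number in $(1,R^{B+2}]$. Allowing for the at most $r-1$ coordinates added below, every
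$$s\ge5R^{2B+4}+r\tag{3}$$
can be realized.

**The cross block.** Let $\mathbb E$ average with weights $x_i^2$ and $y_j^2$. Define $\xi$ on $\mathcal X$ and $\eta$ on $\mathcal Y$ by the labels, and put $\bar\xi=\xi-\mathbb E\xi$ and $\bar\eta=\eta-\mathbb E\eta$. On the coordinates outside the groups, extend them as follows.

- If $r=2$, take $\xi=R$ and $\eta=0$. Then $\bar\xi=0$.
- If $r\ge3$, take constants for which $\bar\xi$ and $\bar\eta$ vanish nowhere. Only finitely many values are excluded.

For a large $\Omega$, fixed in Lemma 10, set
$$\phi_{ij}=\xi_i\eta_j-\Omega1_{\mathcal X_0}(i)-\Omega1_{\mathcal Y_0}(j)+\Omega'1_{\{*\}}(i),$$
where $\Omega'$ makes $\mathbb E\phi=0$. The fillers have masses at least $1/2$ and $3/4$, so $\Omega'\ge5\Omega-O(1)$. Hence, as $\Omega\to\infty$, $\phi$ tends to $+\infty$ on row $*$ and to $-\infty$ on all other pairs that meet a filler. Since $\mathbb E\phi=0$, we can write
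$$\phi_{ij}=\bar\xi_i\bar\eta_j+\phi^x_i+\phi^y_j,\qquad\mathbb E\phi^x=\mathbb E\phi^y=0.$$

**The projection.** Put $u_1=x+\lambda\,\phi^y\odot y$ and $u_2=y+\lambda\,\phi^x\odot x$. For $r=2$, let $\Pi^*$ project onto their span.

For $r\ge3$, add $r-1$ coordinates. Let $\mathcal K$ be the space of vectors on them that sum to zero, and pick a unit vector $z\in\mathcal K$ without zero entries. Let $\Pi^*$ project onto the span of $u_1$, $u_2$, $\mathcal K\cap z^\perp$ and
$$u_3=z+\sqrt\lambda\,(\bar\xi\odot x+\bar\eta\odot y).$$

Let $\lambda\to0$ with all else fixed. Distinct $u_a$ have inner products $O(\lambda^{3/2})$, and $\|u_a\|_2^2=1+O(\lambda)$. Hence
$$\Pi^*_{ij}=\lambda x_iy_j\phi_{ij}+o(\lambda)\quad\text{on }\mathcal X\times\mathcal Y.\tag{4}$$
Moreover, $\Pi^*$ tends to $xx^\top+yy^\top$, plus the projection onto $\mathcal K$ if $r\ge3$. These diagonal blocks have no zero entries. The entries linking the added coordinates to $\mathcal X\cup\mathcal Y$ are of exact order $\sqrt\lambda$. Thus every entry of $\Pi^*_{JJ}$ outside $\mathcal X\times\mathcal Y$ and its transpose has magnitude $\gtrsim\sqrt\lambda$.

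**The route.** The *cell* $(b,q)$ is $O_b\times I_q$ for $b\le B$ and $I'_q\times O_b$ for $b>B$. On it,
$$\frac1{x_iy_j}=F_{bq}:=R^{2B-b+2}H^{Q-q},\qquad\phi_{ij}=(-1)^{b-1}\Gamma_qF_{bq}.\tag{5}$$
List the cells lexicographically as $\mathcal C_1,\dots,\mathcal C_T$. Here $T=Q$ if $r=2$, and $T=2BQ$ otherwise. Stage $k$ will nearly erase $\mathcal C_k$.

## Appendix B: Proofs of the Main Results

### A. Technical Lemmata

We use three standard facts. In the first two, $A$ is symmetric, with decreasingly ordered eigenpairs $(\gamma_a,u_a)$ and gap $g=\gamma_r-\gamma_{r+1}>0$.

**(F1)** [4, Lemma 3.1]. For $\Pi\in\mathcal F$, $\ \frac g2\|\Pi-\pi(A)\|_F^2\le\langle A,\pi(A)-\Pi\rangle$.

**(F2)** Resolvent expansion [14, Ch. II]. If $E$ is symmetric and $\|E\|_2\le g/4$, then $\pi(A+E)-\pi(A)$ is within $C\|E\|_2^2/g^2$, in spectral norm, of
$$\sum_{a\le r<b}\frac{u_a^\top Eu_b}{\gamma_a-\gamma_b}(u_au_b^\top+u_bu_a^\top).$$

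**(F3)** [15, Sec. 4.7]. Fix a subspace of dimension $q$, and $z\ge0$ with $q+z\le n$. With probability at least $1-2e^{-z}$, all unit vectors $v,v'$ in it satisfy $|v^\top Wv'|\le C\lambda_1\sqrt{(q+z)/n}$.

Taking the trace in Assumption 3 gives
$$\lambda s\le r\delta/c_0.\tag{6}$$
In particular, $n\ge(c_0c_1/r)^2s^2\log d$.

**Lemma 6.** *Under Assumptions 2 and 3, with probability at least $1-d^{-2}$,*
$$\|W\|_{\max}\le\lambda/4,\qquad\|P-\Pi^*\|_{\max}\le\lambda/\delta,\qquad\|\Sigma(P-\Pi^*)\|_{\max}\le\lambda/4.$$

We work on this event from now on. For $i\in J$, put $a_i=\sqrt{P_{ii}}$, and let
$$m=\min_{i,j\in J}|P_{ij}|\ge\alpha\lambda+(c_0-1)\lambda/\delta.$$

**Lemma 7.** *Under Assumptions 1–4, each problem (1) has a unique solution. It has the form $\hat\Pi^k=\pi(S_{JJ}-Z)$, where $Z$ is symmetric, supported on $E_k$, and $\|Z\|_{\max}\le\lambda$. Moreover,*
$$\|\tilde\Pi^k-\hat\Pi^k\|_F\le2\sqrt{\varepsilon/\delta}\le\lambda/\delta,\qquad\|\hat\Pi^k-P\|_F\le4\lambda\sqrt{|E_k|}/\delta.$$

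**Lemma 8.** *Under Assumptions 1–4, put $b_i=\sum_{l:(i,l)\in E_k}a_l$. Every $(i,j)\in E_{k+1}$ satisfies*
$$\frac{|P_{ij}|}m\le\frac{a_jb_i+a_ib_j+a_ia_j\sqrt{|E_k|}}{12(r+1)}.$$

For a random variable $\psi\ge0$, define $w_\psi(z)=z^{-1}\mathbb E[\psi1_{\{\psi\le z\}}]\in[0,1]$, with $w_\psi(0)=0$.

**Lemma 9.** *If $0\le z_{k+1}\le z_k/2$ for all $k$, then $\sum_kw_\psi(z_k)\le2$.*

The last lemma concerns Appendix A. On $\mathcal X\times\mathcal Y$, let $Z^1$ equal $+1$ on row $*$ and $-1$ elsewhere. For $k\ge2$, let $Z^k$ equal $\operatorname{sgn}\phi$ on $\mathcal C_{k-1}$ and zero elsewhere. Define
$$\beta^k_{ij}=\frac{(Z^ky)_i}{x_i}+\frac{(x^\top Z^k)_j}{y_j}-2x^\top Z^ky.$$

**Lemma 10.** *For large $\Omega$, we have $x_iy_j|\phi_{ij}|\ge t$ on $\mathcal X\times\mathcal Y$. For each $k\le T$, we have $\phi=\beta^k$ on $\mathcal C_k$, and on the rest of $\mathcal X\times\mathcal Y$,*
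$$x_iy_j|\phi_{ij}-\beta^k_{ij}|\ge t/2,\qquad Z^k_{ij}(\phi_{ij}-\beta^k_{ij})\ge0.$$

### B. Proof of Proposition 1

Let $I_J$ be the coordinate projection onto $J$, and put $Y=(I-I_J)\Sigma P$. Since $(I-I_J)\Sigma\Pi^*=0$, Lemma 6 gives $\|Y\|_{\max}\le\lambda/4$ and $\|Y\|_2\le\kappa\lambda s$. Set
$$Z^\circ=W-W_{JJ}+Y+Y^\top.$$
This matrix vanishes on $J\times J$, and $\|Z^\circ\|_{\max}\le\lambda/2$. By (6), $S-Z^\circ$ is within $\delta/4$ of $\Sigma$ in spectral norm, so its gap is at least $\delta/2$. Also $(S-Z^\circ)P=S_{JJ}P$. The range of $P$ is thus invariant, with eigenvalues at least $\lambda_r-\delta/4$, and hence $\pi(S-Z^\circ)=P$.

Let $D_k$ consist of $E_k$ and the pairs outside $J\times J$ with $\Lambda^k_{ij}<\lambda/2$. For $\Delta=\tilde\Pi^k-P$, (F1) and $\varepsilon$-optimality give
$$\frac\delta4\|\Delta\|_F^2\le\langle Z^\circ,\Delta\rangle+\|\Lambda^k\odot P\|_1-\|\Lambda^k\odot\tilde\Pi^k\|_1+\varepsilon\le\lambda\sqrt{|D_k|}\,\|\Delta\|_F+\varepsilon.$$
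Therefore
$$\|\Delta\|_F\le4\lambda\sqrt{|D_k|}/\delta+2\sqrt{\varepsilon/\delta}.$$
The same bound holds for $\hat\Pi^k-P$ without the last term.

Each pair in $D_{k+1}$ has $|\Delta_{ij}|\ge10\lambda/\delta$, so $\sqrt{|D_{k+1}|}\le(4\sqrt{|D_k|}+1)/10$. By integrality, $\sqrt{|D_{k+1}|}\le\frac12\sqrt{|D_k|}$. Since $|D_1|=s^2$, the set $D_k$ is empty for $k>1+\log_2s$. ∎

### C. Proof of Theorem 2

By Lemma 7, it suffices to show $\sqrt{|E_k|}\le(r+1)s\,\tau_r(k)$.

**Rank one.** Here $|P_{ij}|=a_ia_j$ and $m=\min_la_l^2$. Thus $b_i\le\sum_la_l\le a_i/m$ and $\sqrt{|E_k|}\le s\le1/m$. The right side in Lemma 8 is then at most $|P_{ij}|/(8m)$. So $E_{k+1}=\emptyset$ for every $k\ge1$.

**A recursion for every rank.** Put $\bar a_i=\max(a_i,s^{-1/2})$ and $\bar r=\sum_{i\in J}\bar a_i^2\le r+1$. Expectations below are over independent indices with law $\mu(i)=\bar a_i^2/\bar r$. Define
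$$f(i,j)=\frac1{\bar a_i\bar a_j}\le s,\qquad\rho(i,j)=\frac{|P_{ij}|}mf(i,j),$$
$$h_k(i)=\mathbb E_j[f1_{E_k}],\qquad N_k=\big(\mathbb E[f^21_{E_k}]\big)^{1/2}=\frac{\sqrt{|E_k|}}{\bar r},$$
and $M_k=\max\{N_k,\max_ih_k(i)\}$. It is enough to prove $M_k\le s\,\tau_r(k)$.

Replacing $a$ by $\bar a$ on the right side of Lemma 8 gives
$$f(i,j)\le\rho(i,j)\le\tfrac14\max\{h_k(i),h_k(j),N_k\}\quad\text{on }E_{k+1}.\tag{7}$$
Hence $M_1\le s$ and $M_{k+1}\le M_k/4$. Put $\gamma_k=\sqrt{w_f(M_k)}$. For $k'>k$, we have $f\le M_k$ on $E_{k'}$. With Lemma 9, this yields
$$N_{k'}\le\gamma_kM_k\quad(k'>k),\qquad\sum_k\gamma_k^2\le2.\tag{8}$$

Now split (7) according to which term is largest. Since $\mathbb E_jh_k(j)\le N_k$,
$$h_{k+1}(i)\le\Phi_i(h_k(i))+\frac{N_k}2,\qquad\Phi_i(h):=\mathbb E_j\big[f(i,j)1_{\{\rho(i,j)\le h/4\}}\big].\tag{9}$$
Note that $\Phi_i(h)\le\frac h4w_{f(i,\cdot)}(h/4)\le h/4$.

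**Rank at least three.** Fix $k$, a row $i$ and an integer $\ell\ge1$. Put $\nu=\gamma_kM_k$ and $z_q=h_{k+1+q}(i)$. By (8) and (9), $z_{q+1}\le\Phi_i(z_q)+\nu/2$. In particular, $z_q\le\nu$ implies $z_{q+1}\le\nu$.

Suppose $z_\ell>\nu$. Then all of $z_0,\dots,z_\ell$ exceed $\nu$, and so
$$z_{q+1}\le2\Phi_i(z_q)\le\tfrac12z_q\,w_{f(i,\cdot)}(z_q/4),\qquad0\le q<\ell.$$
Lemma 9 and the inequality of arithmetic and geometric means give $z_\ell\le\ell^{-\ell}z_0$. In either case, using (8) again,
$$M_{k+\ell+1}\le M_k\max\{\gamma_k,\ell^{-\ell}\}.\tag{10}$$

By (8), at most $2\ell^{2\ell}$ indices have $\gamma_k>\ell^{-\ell}$. Applying (10) to consecutive windows of length $\ell+1$ gives
$$M_k\le s\exp\Big(-\ell\log\ell\,\Big(\Big\lfloor\frac{k-1}{\ell+1}\Big\rfloor-2\ell^{2\ell}\Big)\Big).$$
Choose the largest $\ell$ with $\ell^{2\ell}\le\sqrt k$. Then $\log\ell\sim\log\log k$, and the exponent is $-(1-o(1))k\log\log k$.

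**Rank two.** Write $P=VV^\top$ with rows $v_l\in\mathbb R^2$, and put $n_l=v_l/\bar a_l$. Call $l$ *heavy* if $a_l\ge s^{-1/2}$, and *light* otherwise. Then $\|n_l\|_2\le1$, with equality for heavy $l$, and $\rho(i,l)=|\langle n_i,n_l\rangle|/m$. Define
$$\sigma(l,j)=|\det(n_l,n_j)|/m,\qquad g(j)=\sqrt s/\bar a_j.$$
For heavy $i,j$ and any $l$,
$$|\sigma(l,j)-\rho(i,l)|\le\rho(i,j).\tag{11}$$
Indeed, expanding the determinant in the basis $(n_i,n_i^\perp)$ gives $\sigma(l,j)\le\rho(i,l)+\rho(i,j)$. Expanding $n_i$ in the basis $(n_j,n_j^\perp)$ gives $\rho(i,l)\le\rho(i,j)+\sigma(l,j)$.

We bound $\Phi_i(h)$ for $h=h_{k+1}(i)\le M_k$, and may assume $h>0$. If $i$ is light, then $f(i,\cdot)=g$, so $\Phi_i(h)\le M_kw_g(M_k)$.

If $i$ is heavy, let
$$\mathcal A=\{l:(i,l)\in E_{k+1},\ \rho(i,l)\ge h/2\},\qquad\mathcal B=\{j:\rho(i,j)\le h/4\}.$$
Since $\rho\ge f$, we have $\mathbb E_l[\rho(i,l)1_{\mathcal A}]\ge h/2$. Every $j\in\mathcal B$ is heavy, because a light $j$ has $\rho(i,j)\ge\sqrt s/\bar a_i\ge h$. By (11) and (7),
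$$\tfrac12\rho(i,l)\le\sigma(l,j)\le\tfrac32\rho(i,l)\le M_k\quad\text{on }\mathcal A\times\mathcal B.$$
Consequently $M_kw_\sigma(M_k)\ge\mu(\mathcal B)h/4\ge\Phi_i(h)$.

Both bounds are independent of $i$. Thus (8) and (9) give
$$M_{k+2}\le\gamma'_kM_k,\qquad\gamma'_k:=w_g(M_k)+w_\sigma(M_k)+\gamma_k.$$
By Lemma 9, $\sum_k\gamma_k'^2\le18$. The inequality of arithmetic and geometric means gives $M_{2\ell+1}\le s(18/\ell)^{\ell/2}$, which is the claimed rate. ∎

### D. Proof of Theorem 3

**Choice of parameters.** For $r\ge3$, take $Q=\lceil\log\log s\rceil$ and the largest $B$ satisfying (3). Uniformly over $B\le1+\log s$, we have $\log R\sim Q\log Q$. Therefore
$$T=2BQ\sim\frac{\log s}{\log Q}\sim\frac{\log s}{\log\log\log s}.$$
For $r=2$, take the largest $Q$ satisfying (3). Then $6Q\log Q\sim\log s$, and $T=Q$ is as stated.

Below, $s$ and $d$ are fixed and $n\to\infty$, so $\lambda\to0$. The model $\Sigma=I+\Pi^*$ satisfies Assumptions 2 and 4 with $L=1/2$ and $\kappa=2$. By Appendix A and Lemma 10, it satisfies Assumption 3 for large $n$. We work on the event of Lemma 6, intersected with $\|W_{JJ}\|_F\le Cs/\sqrt n$. By (F3), this event has the stated probability.

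**A reference trajectory.** Extend each $Z^k$ symmetrically. On the remaining entries of $J\times J$, put $Z^1=\operatorname{sgn}\Pi^*$ and $Z^k=0$ for $k\ge2$. Let $G^k=\pi(\Sigma-\lambda Z^k)$, which is supported on $J\times J$. By (F2),
$$G^k=\Pi^*-\lambda(Z^k\Pi^*+\Pi^*Z^k-2\Pi^*Z^k\Pi^*)+O(\lambda^2).$$
By (4) and the block diagonal limit of $\Pi^*$,
$$G^k_{ij}=\lambda x_iy_j(\phi_{ij}-\beta^k_{ij})+o(\lambda)\quad\text{on }\mathcal X\times\mathcal Y.$$
Lemma 10 and the size of the other entries of $\Pi^*$ now give three properties:

1. $G^k_{ij}=o(\lambda)$ on $\mathcal C_k$ and its transpose.
2. $|G^k_{ij}|\ge(\alpha+1)\lambda$ on the rest of $J\times J$.
3. $\sum_{i,j}(|Z^k_{ij}G^k_{ij}|-Z^k_{ij}G^k_{ij})=o(\lambda)$.

**The algorithm follows this trajectory.** With $|Z^k|$ taken entrywise, put
$$e_k=\|\tilde\Pi^k-G^k\|_F/\lambda,\qquad e'_k=\big\|\Lambda^k_{JJ}-\lambda|Z^k|\big\|_F/\lambda.$$
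Then $e'_1=0$. By Lemma 7, $\Delta=\hat\Pi^k-G^k$ is supported on $J\times J$. Apply (F1) to $\Sigma-\lambda Z^k$ and use the optimality of $\hat\Pi^k$:
$$\begin{aligned}\tfrac14\|\Delta\|_F^2&\le\langle W,\Delta\rangle+\lambda\langle Z^k,\Delta\rangle+\|\Lambda^k\odot G^k\|_1-\|\Lambda^k\odot\hat\Pi^k\|_1\\&\le(\|W_{JJ}\|_F+\lambda e'_k)\|\Delta\|_F+o(\lambda^2).\end{aligned}$$
The second line replaces $\Lambda^k$ by $\lambda|Z^k|$, and then uses property 3 and $Z^k_{ij}\hat\Pi^k_{ij}\le|Z^k_{ij}\hat\Pi^k_{ij}|$. Adding the optimization error from Lemma 7 gives
$$e_k\le4e'_k+Cs/\sqrt{\log d}+o(1).$$

Suppose $e_k\le1/2$. By property 2, $\Lambda^{k+1}_{JJ}$ vanishes outside $\mathcal C_k$ and its transpose. By property 1 and $p'_\lambda(z)\ge\lambda-\zeta z$, we get $e'_{k+1}\le\zeta e_k+o(1)$. If $C_1$ is large enough, induction therefore gives
$$e_k\le(1+4\zeta)^k\big(Cs/\sqrt{\log d}+o(1)\big)\le\tfrac12\qquad(k\le T).$$

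Thus $|\tilde\Pi^k_{ij}|\le\lambda$ on $\mathcal C_k$. On the same cell, $|\Pi^*_{ij}|\ge15\lambda$ and $|P_{ij}|\ge14\lambda$. ∎

### E. Proofs of Corollaries 4 and 5

Solving $(r+1)s\,\tau_r(k)<1$ gives the upper bounds in Corollary 4, and Theorem 3 gives the lower bounds.

By (F3), $\|W_{JJ}\|_2\le C\lambda_1\sqrt{s/n}$ with probability at least $1-2e^{-s}$. Since $P-\Pi^*$ has rank at most $2r$, (F2) gives $\|P-\Pi^*\|_F\le C\sqrt{s/n}$. With Theorem 2, this proves the display in Corollary 5. Solving $\tau_r(k)\le(\log d)^{-1/2}$ gives the upper bounds on the number of stages.

Conversely, given a large $d$, take the largest $s$ with $s^2C_1^{T_r(s)}\le\log d$. Since $C_1^{T_r(s)}=s^{o(1)}$, we have $s=(\log d)^{1/2-o(1)}$. In Theorem 3, the error at every stage $k\le T$ is at least
$$\lambda/\delta\ge C_1^{T/2}s/\sqrt n,$$
which exceeds $s/\sqrt n$ by a diverging factor. Substituting this $s$ into $T_r(s)$ gives the last column of Table I. ∎

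## Appendix C: Proofs of the Technical Lemmata

*Proof of Lemma 6.* For fixed unit vectors $v,v'$, apply (F2) to $\Sigma_{JJ}$ and $W_{JJ}$. The linear term of $v^\top(P-\Pi^*)v'$ is a sum of $2r$ forms $u^\top Wu'$, with deterministic vectors satisfying $\|u\|_2\|u'\|_2\le1/\delta$.

Let $v'$ range over the coordinate vectors, and let $v$ range over the coordinate vectors and the normalized nonzero columns of $\Sigma$. Apply (F3) with $z=C\log d$ to all the resulting forms, to the entries of $W$, and to $\mathbb R^J$. With probability at least $1-d^{-2}$, we obtain $\|W\|_{\max}\le\lambda/4$, $\|W_{JJ}\|_2\le\lambda\sqrt s$, and
$$|v^\top(P-\Pi^*)v'|\le\frac{C\lambda}{c_1\delta}+\frac{C\lambda^2s}{\delta^2}\le\frac\lambda{4\kappa\delta}.$$
The last step uses (6). The columns of $\Sigma$ have norm at most $\kappa\delta$, so the lemma follows. ∎

*Proof of Lemma 7.* We show by induction that $\Lambda^k\ge\lambda/2$ outside $J\times J$. This is clear for $k=1$.

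Restrict (1) to matrices supported on $J\times J$. The minimax theorem provides a solution $\hat\Pi$ and a symmetric $Z$ on $J\times J$ such that $|Z|\le\Lambda^k$ and $\langle Z,\hat\Pi\rangle=\|\Lambda^k\odot\hat\Pi\|_1$. Moreover, $\hat\Pi$ maximizes $\langle S_{JJ}-Z,\cdot\rangle$ over the restricted Fantope.

Put $\bar Z=Z+W-W_{JJ}$, so that $|\bar Z|\le\Lambda^k$. Assumption 4 forces $\Sigma_{J^cJ}=0$, so $S-\bar Z=\Sigma+W_{JJ}-Z$ is block diagonal. By (6), it is within $\delta/4$ of $\Sigma$. Its gap is thus at least $\delta/2$, and $\pi(S-\bar Z)=\pi(S_{JJ}-Z)=\hat\Pi$.

For any $\Pi\in\mathcal F$, the objective (1) at $\hat\Pi$ exceeds its value at $\Pi$ by at least
$$\langle S-\bar Z,\hat\Pi-\Pi\rangle\ge\tfrac\delta4\|\Pi-\hat\Pi\|_F^2.$$
This proves uniqueness and the first bound. It also shows that $|\tilde\Pi^k_{ij}|\le\lambda/\delta$ outside $J\times J$, which closes the induction.

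Finally, (F1) gives
$$\tfrac\delta4\|\hat\Pi-P\|_F^2\le\langle S_{JJ},P-\hat\Pi\rangle\le\langle Z,P-\hat\Pi\rangle,$$
and $\|Z\|_F\le\lambda\sqrt{|E_k|}$ yields the second bound. ∎

*Proof of Lemma 8.* Write $S_{JJ}=D+N$, where $D$ is diagonal with $D_{ii}=\min(\Sigma_{ii},\lambda_{r+1})$. Since $\Sigma\preceq\lambda_{r+1}I+\lambda_1\Pi^*$, we have $0\le\Sigma_{ii}-D_{ii}\le\lambda_1\Pi^*_{ii}$. Lemma 6 gives $\Pi^*_{ii}\le2a_i^2$. By (6), row $i$ of $W_{JJ}$ has norm at most $\lambda\sqrt s\le\delta\sqrt m\le\delta a_i$. Together with Assumption 4, these bounds show that the rows of $N$ satisfy
$$\|N_i\|_2\le C\delta a_i.$$

Put $e=\lambda\sqrt{|E_k|}/\delta\le r/c_0$. Choose orthonormal bases $V,\hat V$ for the ranges of $P,\hat\Pi^k$, aligned by principal vectors. Then $\|\hat V-V\|_F\le\|\hat\Pi^k-P\|_F\le4e$. With $Z$ from Lemma 7, let
$$\Theta=V^\top S_{JJ}V,\qquad\hat\Theta=\hat V^\top(S_{JJ}-Z)\hat V.$$
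We have $\|\hat\Theta-\Theta\|_2\le C\delta e$ and $\hat\Theta-D_{ii}I\succeq\frac\delta2I$.

Subtracting row $i$ of $S_{JJ}V=V\Theta$ from row $i$ of $(S_{JJ}-Z)\hat V=\hat V\hat\Theta$ gives
$$(\hat v_i-v_i)(\hat\Theta-D_{ii}I)=N_i(\hat V-V)-Z_i\hat V-v_i(\hat\Theta-\Theta).$$
Hence
$$\|\hat v_i-v_i\|_2\le Ca_ie+\frac{2\lambda}\delta\sum_{l:(i,l)\in E_k}\|\hat v_l\|_2.\tag{12}$$

Let $\chi=\max_l\|\hat v_l\|_2/a_l$. Since $\sum_la_l\le r/\sqrt m\le ra_i/m$, (12) implies
$$\chi\le1+\frac C{c_0}+\frac{2r\chi}{c_0-1}.$$
So $\chi\le2$ for large $c_0$. Inserting this into (12) and using $\hat\Pi^k_{ij}=\langle\hat v_i,\hat v_j\rangle$, we get
$$|\hat\Pi^k_{ij}-P_{ij}|\le\frac{C\lambda}\delta\big(a_jb_i+a_ib_j+a_ia_j\sqrt{|E_k|}\big).\tag{13}$$

If $(i,j)\in E_{k+1}$, then $|\tilde\Pi^k_{ij}|<\alpha\lambda$, and so $|\hat\Pi^k_{ij}|<\alpha\lambda+\lambda/\delta$. Since $|P_{ij}|\ge m$,
$$|\hat\Pi^k_{ij}-P_{ij}|\ge\frac{|P_{ij}|}m\Big(m-\alpha\lambda-\frac\lambda\delta\Big)\ge\frac{|P_{ij}|}m\cdot\frac{(c_0-2)\lambda}\delta.$$
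The constant in (13) does not depend on $c_0$, so a large $c_0$ gives the claim. ∎

*Proof of Lemma 9.* For each value $\psi>0$, the geometric decay gives $\sum_{k:z_k\ge\psi}\psi/z_k\le2$. Take expectations. ∎

*Proof of Lemma 10.* The matrices $Z^k$ and $\beta^k$ do not depend on $\Omega$. For large $\Omega$, all claims therefore hold on pairs that meet row $*$ or a filler, where $\operatorname{sgn}\phi=Z^1$.

The other pairs lie in cells or, if $r\ge3$, in the *idle* blocks $O_b\times O_{b'}$ and $I'_q\times I_{q'}$. On these pairs, $x_iy_j|\phi_{ij}|$ equals $\Gamma_q$, $t$ or $\Gamma_q\Gamma_{q'}/t$, each of which is at least $t$. So, apart from the claims about $\mathcal C_k$ and the signs, it suffices to show $|\phi-\beta^k|\ge|\phi|/2$.

Write $\phi(b,q)$ for the value of $\phi$ on a cell, and put $\epsilon=(-1)^{b-1}$. From (5),
$$\phi(b,q+1)=\epsilon\,\omega(1-2\theta)F_{bq},\qquad\phi(b+1,1)=-2\epsilon\,\theta\omega F_{bQ}.\tag{14}$$
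In particular, $|\phi|$ at least halves from each cell to the next.

**Stage one.** By (2), on cells and idle blocks,
$$\beta^1_{ij}=2(2\Gamma+1)A_xA_y-\frac{A_y}{x_i}-\frac{(2\Gamma+1)A_x}{y_j}\ge2\Gamma A_xA_y=\phi(1,1),$$
with equality on $\mathcal C_1$. On all other cells and on idle blocks, $|\phi|\le\Gamma A_xA_y$:

- For cells, this follows from (14).
- On $O_b\times O_{b'}$, we have $|\phi|\le tR^{2B}$.
- On $I'_q\times I_{q'}$, we have $|\phi|\le4t\Gamma RH^{Q-1}A_y\le\Gamma R^2A_y$, and $R^2\le A_x$.

Hence $\phi-\beta^1\le-|\phi|$ there, which agrees with $Z^1=-1$.

**Later stages.** Let $\mathcal C_{k-1}$ be the cell $(b,q)$, and put $F=F_{bq}$. Call $O_b$ its outer group, and $I_q$ or $I'_q$ its inner group. A group of mass $g$ and level $A$ has $\ell_1$ norm $gA$. Direct substitution gives
$$\frac{\beta^k_{ij}}{\epsilon F}=\begin{cases}\theta+\omega-2\theta\omega&\text{on }\mathcal C_{k-1},\\\omega(1-2\theta)&\text{if the pair meets only its outer group},\\\theta(1-2\omega)&\text{if the pair meets only its inner group},\\-2\theta\omega&\text{otherwise.}\end{cases}$$
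Thus $2\theta\omega F\le|\beta^k|\le F$. Comparing with (14) shows that $\beta^k=\phi$ on $\mathcal C_k$. Four cases remain.

1. On $\mathcal C_1,\dots,\mathcal C_{k-1}$, we have $|\phi|\ge tF\ge2|\beta^k|$. This also proves the sign condition on $\mathcal C_{k-1}$, the support of $Z^k$.
2. On a cell $(b,q')$ with $q'>q+1$, we have $|\beta^k|=|\phi(b,q+1)|\ge2|\phi|$.
3. On a cell $(b',q')\ne\mathcal C_k$ with $b'>b$, we have $|\beta^k|\ge2\theta\omega F=H^{Q-q}|\phi(b+1,1)|\ge2|\phi|$.
4. On an idle block, $|\beta^k|$ is a power of $\Gamma$ times a number in $[3/4,2]$, while $|\phi|$ is an odd power of $t$ times a number in $[9/16,4]$. Since $t\ge16$, the ratio $|\beta^k|/|\phi|$ is at least $3$ or at most $2/9$.

In each case $|\phi-\beta^k|\ge|\phi|/2$. ∎
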